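# Fair Clustering Without Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for fair clustering balance the protected classes by reading the class of each point, and they send some points away from their nearest center. We show that both practices can be avoided once a small imbalance $\varepsilon$ is tolerated, and we determine what this costs.

For $k$-center, we give a deterministic polynomial-time algorithm that sees only the distances and a scale parameter. Every cluster it outputs is fair up to a factor $1\pm\varepsilon$, simultaneously for every protected attribute that has a fair clustering at that scale. In Euclidean space of any dimension, each point is assigned to its nearest center. The radius is $O(\varepsilon^{-1}\log n)$ times the scale, and this is optimal.

For $k$-median, some information about the classes is necessary, but totals per cluster suffice. Merging whole clusters of a classical solution gives an $O(1/\varepsilon)$-approximation for two classes and an $O(\varepsilon^{-1}\log k)$-approximation for any number. Both bounds are optimal.

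## 1 Introduction

Two things are commonly asked of a procedure that makes decisions about people. Its outcomes should be similar across protected groups, and it should not treat an individual differently because of their group. Often there is a third constraint: the protected attribute was never recorded, or nobody knows which attribute will later be audited.

Chierichetti, Kumar, Lattanzi and Vassilvitskii [6] brought the first requirement to clustering. They represent groups by colors and require every cluster to be balanced. Their algorithm splits the input into small balanced sets, called *fairlets*, and clusters those. This gives up the second requirement, since two people with identical features may receive different labels because of their colors. They argue that a fair algorithm has to consult the colors, and that it has to abandon assignment to the nearest center. Later approximation algorithms for the problem share both features.

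We show that neither is needed for approximate balance. A cheap fair clustering certifies that the input *can* be split into fair sets of small diameter. A cluster with few points near its border is almost a union of these sets, whatever they are. So we never have to find the fairlets. We need only place the centers so that every cluster, however small, has a thin border.

**Our contributions.** Costs are compared with the best exactly fair clustering, which may use colors and assign points freely.

(i) In any metric and for any given centers, we compute a price for each center without reading the colors. When each point minimizes distance plus price, every cluster is nearly fair for every attribute that has small fairlets (Theorem 5).

(ii) In Euclidean space we remove the prices, so the clusters are ordinary Voronoi cells (Theorem 6). In both settings we obtain an $O(\varepsilon^{-1}\log n)$-approximation for fair $k$-center. Every bound on a group's share holds within a factor $1\pm\varepsilon$, for any number of overlapping groups and with no additive violation (Theorem 7).

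(iii) For $k$-median, we achieve approximate fairness by merging the clusters of a classical solution, using only their color totals. For fixed $\varepsilon$, the ratio is constant for any fixed number of colors (Theorem 10).

(iv) We prove matching lower bounds for $k$-center, for $k$-median with two colors, and for $k$-median with arbitrarily many colors (Section 4.4).

Our outputs are approximately fair, and we do not improve the ratios of algorithms that may assign points by color. The lower bounds show that these losses are unavoidable in our setting.

**Related work.** Bercea et al. [5] and Bera et al. [4] extended [6] to many groups, obtaining constant ratios with an additive violation. Tree embeddings were used for fair $k$-median in [3, 9, 19]. Esmaeili et al. [12] treat colors that are known only through probabilities. All of these algorithms use the color, or the color distribution, of a point when assigning it. For classification, the tension between balanced outcomes and equal treatment is studied in [16, 20].

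The closest idea is due to Dwork et al. [11]. They show that a randomized Lipschitz classifier gives approximate statistical parity to groups that are close in earthmover distance. That guarantee is in expectation over the random labels, whereas ours holds for each cluster of one deterministic partition. In geometry, Soberón [18] splits $D$ measures in $\mathbb R^D$ equally among convex cells, with no control on their diameter. Conroy et al. [8] study Voronoi partitions that balance the number of points.

Low-diameter decompositions [15] have thin borders on average, and Miller, Peng and Xu [17] obtain them from random additive shifts. An average bound allows some clusters to be entirely unfair. Tilings in which every tile has a thin border are known for amenable groups [10], but the tiles are not defined by centers. Our first potential function is a form of the objective of entropy-constrained quantization [7]. To our knowledge, its use for bounding the border of every cluster is new.

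## 2 Preliminaries

Let $X$ be a set of $n\ge2$ points in a metric space with distance $d$. Different points may share a location. A *$k$-clustering* $\mathcal C$ is a partition of $X$ into at most $k$ nonempty clusters. Its center and median costs are
$$\phi(\mathcal C)=\max_{C\in\mathcal C}\min_{c\in X}\max_{x\in C}d(x,c),\qquad \psi(\mathcal C)=\sum_{C\in\mathcal C}\min_{c\in X}\sum_{x\in C}d(x,c).$$
Requiring $c\in C$, as in [6], or allowing $c$ anywhere in the space changes these costs by a factor of at most 2.

Each point has one of $\ell\ge 2$ colors. For nonempty $Y\subseteq X$, let $q(Y)$ be the distribution of colors in $Y$.

**Definition 1 (Fairness).** A *fairness rule* is a convex set $\mathcal K$ of distributions on the colors, given by linear inequalities. A set $Y$ is *fair* if $q(Y)\in\mathcal K$. It is *$\varepsilon$-fair* if $\frac12\|q(Y)-q'\|_1\le\varepsilon$ for some $q'\in\mathcal K$. A clustering is fair, or $\varepsilon$-fair, if all of its clusters are.

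The condition "balance at least $t$" of [6] says that there are two colors and that each has share at least $t/(1+t)$. The case $t=1$ is *perfect balance*. Bounds on the shares of overlapping groups are also a special case: let the color of a point be the set of groups containing it.

By convexity, a disjoint union of fair sets is fair. We assume that $X$ is fair, and write $\phi_k^*$ and $\psi_k^*$ for the least costs of a fair $k$-clustering.

**Definition 2 (Assignment rules).** Given centers $S$ and real prices $(p_c)_{c\in S}$, the *priced clustering* assigns $x$ to a center minimizing $d(x,c)+p_c$, with ties broken by a fixed order on $S$. When all prices are zero, it is the *nearest-center clustering*. A clustering is *location-based* if points at the same location always share a cluster.

Priced clusterings are location-based. An algorithm is *colorblind* if it never reads the colors. We count operations on real numbers at unit cost, and all constants in $O(\cdot)$ are absolute.

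## 3 Cushions and fair clustering

We first reduce fairness to a property that does not mention colors.

**Definition 3 (Cushion).** For $V\subseteq X$, the *$r$-border* $\partial_rV$ consists of those $x\in X$ for which there is a $y\in X$ with $d(x,y)\le r$ and exactly one of $x,y$ in $V$. A clustering has *cushion* $\lambda$ if
$$|\partial_{\varepsilon\lambda}V|\le\varepsilon|V|\qquad\text{for every cluster }V\text{ and every }\varepsilon\in(0,1).$$

The border includes points on both sides. It suffices to check $\varepsilon\ge1/(2n)$, since at $\varepsilon=1/(2n)$ the inequality says that the border is empty.

**Lemma 4 (Sandwich).** *Let $\mathcal C$ have cushion $\lambda$. Consider any coloring, rule, $k$ and $\varepsilon\in(0,1)$ with $\phi_k^*\le\varepsilon\lambda/2$. Then $\mathcal C$ has at most $k$ clusters, and for each cluster $V$ there are fair sets $V^-,V^+$ with*
$$V^-\subseteq V\subseteq V^+,\qquad |V^+\setminus V^-|\le\varepsilon|V|.$$
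*In particular, $V$ is $\varepsilon$-fair. If the rule confines the share of a group to $[\alpha,\beta]$, then its share of $V$ lies in $[(1-\varepsilon)\alpha,(1+\varepsilon)\beta]$.*

*Proof.* Let $\mathcal Y$ be an optimal fair $k$-clustering. Its members have diameter at most $\varepsilon\lambda$. Let $V^-$ be the union of the members contained in $V$, and $V^+$ the union of those meeting $V$. A member that meets both $V$ and its complement lies entirely in $\partial_{\varepsilon\lambda}V$. Hence $|V^+\setminus V^-|\le\varepsilon|V|$.

Since $\varepsilon<1$, the set $V^-$ is nonempty. Thus every cluster contains a member of $\mathcal Y$, and there are at most $k$ clusters. Both $V^-$ and $V^+$ are fair. The distribution $q(V)$ is a mixture that gives weight at least $1-\varepsilon$ to $q(V^-)$, so $V$ is $\varepsilon$-fair. Finally, the group has at least $\alpha|V^-|$ and at most $\beta|V^+|$ members in $V$. ∎

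For example, take perfect balance and $\varepsilon=1/9$. Then every cluster has balance at least $4/5$, which is the 80% rule.

## 4 Algorithms

We obtain a cushion by local search, first on prices and then on the positions of the centers. Consider two opposite perturbations of one center. A point on the border gains from one of them, and can escape the other by switching centers. So if the border is crowded, one of the two perturbations is an improvement.

### 4.1 Fair $k$-center warmup: prices

**Theorem 5.** *Given $X$, a nonempty $S\subseteq X$ and $\lambda>0$, one can compute prices on $S$ in deterministic polynomial time so that the priced clustering has cushion $\lambda$. Each $x$ is assigned to a center at distance at most $d(x,S)+O(\lambda\log n)$.*

*Proof.* Assume $|S|\ge2$, as otherwise there is nothing to do. Put $\tau=100\lambda$ and $a_c=e^{-p_c/\tau}$, and define
$$H(p)=\sum_{x\in X}\min_{c\in S}\big(d(x,c)+p_c\big)+\tau\sum_{c\in S}a_c .$$
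The step sizes are $t=8\lambda2^{-j}$ for $0\le j\le\lceil\log_2 2n\rceil$, so $1/(50n)\le t/\tau\le0.08$. Start from $p=0$. While changing one price by $\pm t$, for some step size $t$, lowers $H$ by more than $t^2/\tau$, make that change.

*Running time.* Initially $H\le\sum_xd(x,S)+\tau n$. If $p_0$ is the smallest price, then
$$H-\sum_xd(x,S)\ \ge\ np_0+\tau e^{-p_0/\tau}\ \ge\ \tau n(1-\ln n).$$
So the search stops after $O(n^3\log n)$ moves.

*Distances.* Raising $p_c$ by $t$ lowers $H$ by at most $a_ct$. Such a move is made only if $a_c>t/\tau\ge1/(50n)$. Hence all prices stay below $\tau\ln(50n)+8\lambda$.

At termination, let $m_c$ be the number of points assigned to $c$. Raising $p_c$ by $t=8\lambda$ increases the first term of $H$ by at most $m_ct$, and lowers the second by at least $0.96\,a_ct$. This move is rejected, so $0.96\,a_c\le m_c+0.08$. Therefore
$$a_c\le\tfrac98\max(m_c,1).\tag{1}$$
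In particular $p_c\ge-\tau\ln(2n)$. Any two prices thus differ by $O(\lambda\log n)$, which gives the distance bound.

*Cushion.* Let $V$ be a cluster with center $c$ and size $m\ge1$. The function
$$g(x)=d(x,c)+p_c-\min_{c'\ne c}\big(d(x,c')+p_{c'}\big)$$
is 2-Lipschitz, nonpositive on $V$, and nonnegative outside $V$. Hence $|g|\le2r$ on $\partial_rV$.

Add the changes in $H$ caused by the two moves $p_c\pm t$. A point $x$ contributes
$$\min(g(x)+t,0)+\min(g(x)-t,0)-2\min(g(x),0)=-(t-|g(x)|)_+ .$$
The second term of $H$ contributes $2\tau a_c(\cosh(t/\tau)-1)\le1.01\,a_ct^2/\tau$. Both moves are rejected, so by (1),
$$\sum_x(t-|g(x)|)_+\le(1.01\,a_c+2)\,t^2/\tau\le4mt^2/\tau .$$
For $r=\varepsilon\lambda$ with $1/(2n)\le\varepsilon<1$, choose a step size $t\in[4r,8r]$. Each border point contributes at least $t/2$ to the left side. Thus $|\partial_rV|\le8mt/\tau\le\varepsilon m$. ∎

The distance bound holds point by point, so $S$ may come from a classical algorithm for any objective. Taking $S=X$ gives radius $O(\lambda\log n)$.

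### 4.2 Fair $k$-center: nearest centers

Without prices, we can only move the centers. We run local search on the $k$-means objective, with each center tied to an anchor by a penalty that grows very quickly. The penalty keeps the centers apart. At a local optimum its stiffness is bounded in proportion to the size of the cluster, as in (1).

**Theorem 6.** *Given $X\subset\mathbb R^D$ and $\lambda>0$, one can compute centers in $\mathbb R^D$ in deterministic polynomial time so that the nearest-center clustering has cushion $\lambda$. Every point is within $O(\lambda\log n)$ of its center, independently of $D$.*

*Proof.* Put $\Lambda=\ln(2n)$ and $R=K\lambda\Lambda$, where $K$ is a sufficiently large absolute constant. The constants in the $O(\cdot)$ terms of Steps 3 and 4 do not depend on $K$. Let $\{y_i\}$ be a maximal subset of $X$ with pairwise distances greater than $R$. We define anchors $o_i$ and a family $U$ of *probes*.

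- If $D\le600\Lambda$, let $o_i=y_i$. Let $U\subseteq\{\pm1\}^D$ be a polynomial-size family whose coordinates, for a uniformly random member, are unbiased and 4-wise independent [1].
- If $D>600\Lambda$, find a unit vector $u$ with $|\langle u,x-y\rangle|\le|x-y|/10$ for all $x,y\in X$. By Hoeffding's inequality, a random sign vector divided by $\sqrt D$ fails for a given pair with probability at most $2e^{-D/200}\le2(2n)^{-3}$. So $u$ exists, and the method of conditional expectations finds it. Let $o_i=y_i+Ru$ and $U=\{u\}$.

In both cases the anchors are more than $R$ apart, each point is within $2R$ of an anchor, and each probe $\sigma$ has $|\sigma|^2\le600\Lambda$.

Set $\rho=R/20$ and
$$f(w)=R^2\exp\!\Big(4\Lambda\Big(\frac{|w|^2}{\rho^2}-1\Big)\Big),\qquad H(s)=\sum_{x\in X}\min_i|x-s_i|^2+\sum_if(s_i-o_i).$$
The step sizes are $t=200\lambda2^{-j}$ for $0\le j\le\lceil\log_22n\rceil$, so $\Lambda t/R\le200/K$. A move of size $t$ changes one center $s_i$. It either adds $\pm t\sigma$ for a probe $\sigma$, or, if $|s_i-o_i|\ge t$, pulls $s_i$ a distance $t$ toward $o_i$. Start from $s_i=o_i$. While a move of some size $t$ lowers $H$ by more than $t^2$, make it.

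*Step 1: running time and radius.* Throughout, $0\le H\le5nR^2$, so there are $O(n^3\log^2n)$ moves. If $|w|\ge2\rho$, then $f(w)\ge(2n)^{12}R^2>5nR^2$. So each center stays within $R/10$ of its anchor. The centers are therefore at least $0.8R$ apart, and each point is within $2.1R$ of its center.

Fix a final cluster $V$ of size $m\ge1$, with center $s=s_i$, and let $w=s-o_i$. Fix $r=\varepsilon\lambda$ with $1/(2n)\le\varepsilon<1$, and a step size $t\in[100r,200r]$. Write $B=\partial_rV$, and assume that $B$ is nonempty.

*Step 2: a probe that affects the border.* Let $\eta(x)$ be the distance from $x$ to the nearest center other than $s$. The function $|x-s|-\eta(x)$ is 2-Lipschitz, nonpositive on $V$ and nonnegative outside it. Its absolute value on $B$ is thus at most $2r\le R/50$. Also $|x-s|+\eta(x)\ge0.8R$, and the smaller of these two distances is at most $2.1R$. Hence, for $x\in B$,
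$$0.39R\le|x-s|\le2.12R,\qquad \big||x-s|^2-\eta(x)^2\big|\le9rR.\tag{2}$$
We claim that some probe satisfies
$$|\langle\sigma,w\rangle|\le R\qquad\text{and}\qquad\sum_{x\in B}|\langle\sigma,x-s\rangle|\ge|B|R/8.\tag{3}$$

In the high-dimensional case, $|\langle u,w\rangle|\le R/10$. For $x\in B$ we have $|x-y_i|\le3.22R$, so
$$\langle u,s-x\rangle=\langle u,w\rangle+R+\langle u,y_i-x\rangle\ge R/2 .$$

In the low-dimensional case, choose $\sigma\in U$ uniformly and let $Z=\langle\sigma,x-s\rangle$. Then $\mathbb EZ^2=|x-s|^2$ and $\mathbb EZ^4\le3|x-s|^4$, so Hölder's inequality gives $\mathbb E|Z|\ge|x-s|/\sqrt3$. By Chebyshev's inequality, the event $|\langle\sigma,w\rangle|>R$ has probability at most $1/100$. By Cauchy–Schwarz it contributes at most $|x-s|/10$ to $\mathbb E|Z|$. Its complement therefore contributes at least $0.47|x-s|\ge R/8$. Summing over $x\in B$ proves the claim.

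Fix such a probe and put $v=t\sigma$.

*Step 3: the penalty.* We show that
$$f(w)\le mR^2/\Lambda.\tag{4}$$
If $|w|\le\rho/2$, then $f(w)\le R^2e^{-3\Lambda}$ and (4) holds. Otherwise, pull $s$ toward its anchor by $t\le\rho/2$. This lowers $|w|^2$ by at least $\rho t/2$, so it lowers the penalty by at least
$$f(w)\big(1-e^{-40\Lambda t/R}\big)\ge20f(w)\Lambda t/R .$$
It raises the first term of $H$ by at most $m(4.2Rt+t^2)\le5mRt$. The move is rejected, so $20f(w)\Lambda t/R\le5mRt+t^2\le6mRt$. This gives (4).

With $\kappa=4\Lambda/\rho^2$ we have
$$f(w+v)+f(w-v)=2f(w)\,e^{\kappa|v|^2}\cosh\big(2\kappa\langle w,v\rangle\big).$$
Here $\kappa|v|^2=O((\Lambda t/R)^2)$, and $\kappa|\langle w,v\rangle|=O(\Lambda t/R)$ by (3). Both are at most 1 when $K$ is large. Using (4),
$$f(w+v)+f(w-v)-2f(w)=O\big(f(w)(\Lambda t/R)^2\big)=O(m\Lambda t^2).\tag{5}$$

*Step 4: the two opposite moves.* Add the changes in the first term of $H$ under the moves $s\pm v$.

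- A point outside $V\cup B$ can keep its center, so it contributes at most $0$.
- A point of $V\setminus B$ can follow $s$ in both moves, so it contributes at most $2|v|^2\le1200\Lambda t^2$.
- A point $x\in B$ can follow $s$ in the more favorable move, and use its nearest other center in the opposite move. It contributes at most
$$\big||x-s|^2-\eta(x)^2\big|+|v|^2-2|\langle v,x-s\rangle|.$$

For large $K$ we have $|v|^2\le600\Lambda t^2\le rR$. By (2) and (3), the total contribution of $B$ is at most $|B|(10rR-tR/4)\le-15rR|B|$. Both moves are rejected, so together with (5) we get
$$-2t^2\le O(m\Lambda t^2)-15rR|B|.$$
Since $t\le200r$, it follows that $|B|=O(m\Lambda r/R)=O(\varepsilon m/K)$. This is at most $\varepsilon m$ for large $K$. Finally, discard the centers that serve no point. ∎

Combining Theorems 5 and 6 with Lemma 4 gives our main result.

**Theorem 7.** *There is a deterministic, polynomial-time, colorblind algorithm that, given $X$ and $\lambda>0$, returns a clustering of radius $O(\lambda\log n)$. It is a nearest-center clustering when $X$ is given in Euclidean space, and a priced clustering otherwise. For every coloring, every fairness rule, and all $k$ and $\varepsilon\in(0,1)$ with $\phi_k^*\le\varepsilon\lambda/2$, this one clustering*

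1. *has at most $k$ clusters,*
2. *is $\varepsilon$-fair, and*
3. *satisfies every bound on a group's share within a factor $1\pm\varepsilon$ in every cluster.*

The choice $\lambda=2\phi_k^*/\varepsilon$ gives an $O(\varepsilon^{-1}\log n)$-approximation. (If $\phi_k^*=0$, make each location a cluster.) When $\phi_k^*$ is unknown, one can try each pairwise distance in its place and keep the cheapest output with properties 1–3. This test needs only the color totals of the clusters.

### 4.3 Fair $k$-median

A small median cost allows a few fairlets to be very wide, and a colorblind algorithm cannot locate them (Proposition 13). We therefore use color totals. We reverse the order of operations in [6]: cluster classically first, and obtain fairness afterward by merging.

Let $A_1,\dots,A_k$ be any clustering, with centers $c_1,\dots,c_k\in X$ and cost $\psi_0=\sum_i\sum_{x\in A_i}d(x,c_i)$. Put $m_i=|A_i|$. Given targets $q_i\in\mathcal K$, define the *surplus* of $A_i$ to be $b_i=m_i(q(A_i)-q_i)\in\mathbb R^\ell$. For a set $G$ of indices, write $m(G)$ and $b(G)$ for the corresponding sums. By convexity,
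$$\|b(G)\|_1\le2\varepsilon\,m(G)\quad\Longrightarrow\quad\bigcup_{i\in G}A_i\ \text{ is }\varepsilon\text{-fair}.\tag{6}$$

We choose the targets by a linear program. For each color $j$, it includes a flow among the centers with net outflow $b_i^j$ at $c_i$. It minimizes the total cost $W$ of these flows, where a unit of flow pays the distance it travels.

**Lemma 8.** $W\le2\psi_0+2\psi_k^*$.

*Proof.* Let $c(x)=c_i$ for $x\in A_i$. For each cluster $Y$ of an optimal fair clustering and each ordered pair $x,y\in Y$, including $x=y$, send $1/|Y|$ units of the color of $x$ from $c(x)$ to $c(y)$. Center $c_i$ sends $m_iq(A_i)$. It receives a sum of $m_i$ distributions in $\mathcal K$, which we take as $m_iq_i$. Routing each shipment through $x$, the center of $Y$, and $y$ bounds the cost by $2\psi_0+2\psi_k^*$. ∎

The main step is to merge on a tree. The last part of the proof uses the forest structure of transportation plans, as in Lenstra, Shmoys and Tardos [14].

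**Lemma 9 (Merging).** *Let items with masses $m_i>0$ be placed at nodes of a tree $T$ with edge lengths. Let each item carry a vector $b_i$ in a normed space, with $\sum_ib_i=0$. For an edge $e$, let $L_e$ be the norm of the sum of the vectors on one side of $e$, and put $W_T=\sum_eL_e\,\mathrm{len}(e)$.*

*For any $\varepsilon>0$, one can in polynomial time partition the items into sets $G$, each with a representative item $i_G\in G$, so that*
$$\|b(G)\|\le\varepsilon\,m(G)\ \text{ for all }G,\qquad\sum_G\sum_{i\in G}m_i\,d_T(i,i_G)=O(W_T/\varepsilon).$$

*Proof.* Put $\theta=\varepsilon/14$, $h_e=L_e/\theta$ and $Z=6W_T/\theta$. Moving mass costs the amount times the distance. It suffices to gather each set at one node at total cost $O(Z)$. Choosing the item nearest to that node as the representative at most doubles the cost.

*Cutting the tree.* Root $T$ and give each node a divisible *stock*, initially the mass of its items. Process the nodes from the leaves upward. Suppose a node with parent edge $e$ holds stock $M$. If $M<6h_e$, it passes all of its stock to its parent. Otherwise we cut $e$, and the node passes $3h_e$ and keeps the rest. The root keeps what it holds. Each edge carries at most $6h_e$, so these movements cost at most $Z$.

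The cuts divide $T$ into pieces. Define the *demand* of a piece $P$ as $\nu_P=\|b(P)\|/\theta$. Let $e$ be the cut edge above $P$, and let $e'$ range over the cut edges directly below it. The top node of $P$ held stock $M=m(P)+3\sum_{e'}h_{e'}\ge6h_e$. Thus
$$\nu_P\le h_e+\sum_{e'}h_{e'}\le M/6+M/3\le M-3h_e .$$
The same holds for the root piece, with $h_e=0$. So the stock kept at the top of each piece covers its demand.

Gather the items of each piece at its top node. This costs at most $Z$, because the mass crossing an uncut edge is at most the stock that crossed it. Now undo this gathering and replay the stock movements. The result is a transportation plan of cost at most $2Z$ that meets all demands $\nu_P$ from the supplies $m(P)$. Pieces without items have neither supply nor demand, and we discard them.

*Simplifying the plan.* Call $P$ *needy* if $\nu_P>2m(P)$, and a *donor* otherwise. Drop the demands of the donors. By the triangle inequality, we may assume that each needy piece uses all of its own supply. It obtains the remainder $r_P=\nu_P-m(P)$ from donors. Note that
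$$m(P)\le r_P\qquad\text{and}\qquad\nu_P\le2r_P .$$
Cancel cycles, without increasing the cost, until the shipments form a bipartite forest on the needy pieces and the donors. Root each component. Let $Z_P$ be the cost of the shipments into $P$, so that $\sum_PZ_P\le2Z$.

*Rounding.* If a needy piece $P$ receives at least $r_P/2$ from its parent $Q$, move $P$ to $Q$. This costs at most $2Z_P$. Call $Q$ together with the pieces so attached its *bundle*. The attached pieces have $\sum r_P\le2m(Q)$. So the bundle has mass at most $3m(Q)$, and its total demand, including that of $Q$, is at most $6m(Q)$.

Every other needy piece $P$ receives at least $r_P/2$ from its children. By Markov's inequality, the children within distance $4Z_P/r_P$ supply at least $r_P/4$, so they have at least that much mass. If one of them has mass at least $r_P/4$, select it and move $P$ to its bundle. Otherwise select some of them with total mass in $[r_P/4,r_P/2]$, and move their bundles to $P$. In either case the cost is at most $6Z_P$, and $\nu_P$ is at most 8 times the mass of the selected donors.

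A donor has at most one parent, so it is selected at most once. Each resulting set $G$ therefore has total demand at most 14 times the mass of its donors. Hence $\|b(G)\|\le14\theta\,m(G)=\varepsilon\,m(G)$. The total cost is at most $Z+6\sum_PZ_P\le13Z$. ∎

**Theorem 10.** *Let $k\ge2$ and $\varepsilon\in(0,1)$. From the distances between the centers and the color totals of $A_1,\dots,A_k$, one can in deterministic polynomial time merge these clusters into an $\varepsilon$-fair clustering of median cost at most $\psi_0+\Gamma\,(\psi_0+\psi_k^*)$, where*
$$\Gamma=\min\Big\{\big(O(\ell/\varepsilon)\big)^{\ell-1},\ O(\varepsilon^{-1}\log k)\Big\}.$$

*Proof.* The merged clustering costs at most $\psi_0$ plus the cost of moving the masses $m_i$ from their centers to the representatives. By Lemma 8, it suffices to bound this movement in terms of $W$.

For the second bound we use the theorem of Fakcharoenphol, Rao and Talwar [13]. Given a $k$-point metric and nonnegative weights on its pairs, it finds in deterministic polynomial time a tree with $d_T\ge d$ that increases the weighted sum of distances by a factor $O(\log k)$. Weight each pair of centers by the total flow between them, and use the $\ell_1$ norm. Each $L_e$ is at most the total flow between centers separated by $e$, so $W_T=O(W\log k)$. Now apply Lemma 9 and (6).

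For the first bound we treat the colors $j=1,\dots,\ell-1$ in turn. The items in round $j$ are the sets formed so far, placed at their representatives. Let $E$ be the movement cost so far. Since $|b_i^j|\le m_i$, the surplus of color $j$ can be routed among the current items at cost at most $W+E$.

Some minimum-cost flow for this single color is supported on a forest. Complete it to a spanning tree $T$, with edge lengths given by $d$. Then $d_T\ge d$ and $W_T\le W+E$. Apply Lemma 9 with tolerance $\varepsilon/\ell$. This gives $|b^j(G)|\le(\varepsilon/\ell)\,m(G)$ for every new set $G$, and later merges preserve the inequality.

Each round multiplies $W+E$ by $O(\ell/\varepsilon)$. The coordinates of $b(G)$ sum to zero, so at the end $\|b(G)\|_1\le2\sum_{j<\ell}|b^j(G)|\le2\varepsilon\,m(G)$, and (6) applies. ∎

Start from a constant-factor approximation for classical $k$-median, such as local search [2]. Then $\psi_0=O(\psi_k^*)$, and we obtain an $O(\Gamma)$-approximation in which the label of a point is determined by its nearest original center. For the $(t,k)$-fair median problem of [6], the ratio is $O(1/\varepsilon)$ for every $t$.

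### 4.4 Lower bounds

The following bounds are unconditional, and they hold even if the output may have more than $k$ clusters. The first shows that colorblindness and location-based assignment each force the loss in Theorem 7 on their own.

**Theorem 11.** *Let $0<\varepsilon\le1/100$ and $k\ge\varepsilon^{-2}$. There is a two-colored set of $n$ points on the line with $\phi_k^*\le1$ and $\psi_k^*\le n/2$ under perfect balance, such that:*

1. *Every location-based $\varepsilon$-fair clustering has center cost at least $\ln n/(12\varepsilon)$ and median cost at least $n/(100\varepsilon)$.*
2. *Every clustering that is $\varepsilon$-fair for all two-colorings with $\phi_k^*\le1$ has center cost at least $\ln n/(12\varepsilon)$.*

*Proof.* Let $w_0=1$ and $w_i=\lceil(1+5\varepsilon)w_{i-1}\rceil$. For $0\le i<k$, put $w_i$ red points at location $i$ and $w_i$ blue points at location $i+1$. These $k$ sets form a fair clustering with the stated costs. By induction, $i+1\le w_i\le(i+1)(1+5\varepsilon)^i$. Hence $n\ge k^2$ and
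$$\ln n\le5\varepsilon k+\ln(2k^2)\le6\varepsilon k .$$

At every location other than $k$, the red share is at least $(1+5\varepsilon)/(2+5\varepsilon)>\frac12+\varepsilon$. So each cluster of a location-based $\varepsilon$-fair clustering contains location $k$, and there is only one cluster. Its radius is at least $k/2\ge\ln n/(12\varepsilon)$.

Summing the inequalities $w_i-w_{i-1}\le5\varepsilon w_{i-1}+1$ gives $w_{k-1}\le2.5\varepsilon n+k\le3.5\varepsilon n$. Each location thus holds at most $7\varepsilon n$ points. At most $(1+1/(25\varepsilon))\cdot7\varepsilon n<n/2$ points lie within $1/(50\varepsilon)$ of any center. This proves part 1.

For part 2, permute the colors at each location uniformly at random. Every resulting coloring has $\phi_k^*\le1$. If the cluster containing the point at $0$ has no point at $k$, then its expected red share exceeds $\frac12+\varepsilon$, and it fails for some coloring. So its radius is at least $k/2$. ∎

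With many colors, the factor $\log k$ in Theorem 10 is also needed.

**Theorem 12.** *For every sufficiently small $\varepsilon$, there are instances and fairness rules, with $k$ arbitrarily large, on which every location-based $\varepsilon$-fair clustering has median cost $\Omega(\varepsilon^{-1}\log k)\cdot\psi_k^*$.*

*Proof.* Take a 3-regular graph on $N$ vertices whose edge expansion is at least an absolute constant $h>0$. Replace each edge by a path of $M$ unit edges, and use the shortest-path metric. Let $k=3NM/2$ be the number of unit edges. For each unit edge $e$, put a point of a new color $e^+$ at one end and a point of a new color $e^-$ at the other. The rule requires $e^+$ and $e^-$ to have equal shares, for every $e$. Then $\psi_k^*\le k$.

Consider a set of locations that holds $m$ points and has $\gamma$ unit edges leaving it. Its color distribution is at total variation distance at least $\gamma/(2m)$ from the rule.

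One side of this cut contains $a\le N/2$ original vertices, and $a\le\gamma/h$. Every subdivided edge that meets this side either ends at one of these vertices or contains a cut edge. So this side holds at most $2M(3a+\gamma)\le C_0M\gamma$ points, where $C_0=2+6/h$. In particular, if $m\le n/2$ then $m\le C_0M\gamma$.

Choose $M=\lfloor1/(3C_0\varepsilon)\rfloor$ and a large $N\ge M$. Then no location-based cluster with at most $n/2$ points is $\varepsilon$-fair, so there is only one cluster. A ball of radius $\frac12M\log_2N$ meets $O(\sqrt N)$ of the subdivided edges. The single cluster therefore costs $\Omega(kM\log N)=\Omega(k\,\varepsilon^{-1}\log k)$. ∎

Finally, Theorem 10 cannot be made colorblind, even if a bound on the optimum is supplied.

**Proposition 13.** *For every $k\ge2$ there is a point set with the following property under perfect balance. Any clustering that is $\frac14$-fair for all two-colorings with $\psi_k^*\le2$ has median cost at least $k/2$.*

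*Proof.* Take $k$ locations at mutual distance 1, with two points at each. If a clustering costs less than $k/2=n/4$, then some cluster has more than three quarters of its points at one location. Color that location red and another one blue, and give each remaining location one point of each color. Then $\psi_k^*\le2$, but the cluster is not $\frac14$-fair. ∎

## 5 Conclusions

Approximate balance in every cluster does not require treating individuals by color. For $k$-center, a colorblind algorithm achieves it for all attributes at once, with nearest-center assignment in Euclidean space, and the optimal loss is $\Theta(\varepsilon^{-1}\log n)$. For $k$-median, color totals suffice. The optimal loss there is $\Theta(1/\varepsilon)$ for two colors and $\Theta(\varepsilon^{-1}\log k)$ for general rules.

Two questions remain. Our $k$-median clusters are unions of Voronoi cells, and we do not know whether one priced center per cluster can give the same guarantee. We also do not know whether the exponential dependence on the number of colors in Theorem 10 can be made polynomial.

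## References

[1] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.

[3] A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian, T. Wagner. Scalable fair clustering. *ICML*, 2019.

[4] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.

[5] I. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. *APPROX*, 2019.

[6] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. *NIPS*, 2017. arXiv:1802.05733.

[7] P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.*, 1989.

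[8] J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.

[9] Z. Dai, Y. Makarychev, A. Vakilian. Fair representation clustering with several protected classes. *FAccT*, 2022.

[10] T. Downarowicz, D. Huczek, G. Zhang. Tilings of amenable groups. *J. Reine Angew. Math.*, 2019.

[11] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[12] S. Esmaeili, B. Brubach, L. Tsepenekas, J. Dickerson. Probabilistic fair clustering. *NeurIPS*, 2020.

[13] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

[14] J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 1990.

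[15] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[16] Z. Lipton, J. McAuley, A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.

[17] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[18] P. Soberón. Balanced convex partitions of measures in $\mathbb R^d$. *Mathematika*, 2012.

[19] A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

[20] M. B. Zafar, I. Valera, M. Gomez Rodriguez, K. Gummadi. Fairness constraints: mechanisms for fair classification. *AISTATS*, 2017.
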